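# Limits to Learning for Nonlinear Machines: A Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kelly, and Malamud (2025) bound the population $R^2$ from below by adding back the part of a model's out-of-sample error that is due to overfitting. Their correction, the Limits-to-Learning Gap (LLG), requires forecasts that are linear in the labels. With $m$ out-of-sample observations, it is accurate up to the model's squared bias plus $m^{-1/2}$. We determine how far this result extends to nonlinear learners. Under Gaussian noise, every Lipschitz learner admits a valid correction, computed from $O(\log m)$ refits. Under a stability condition, the term $m^{-1/2}$ becomes $(\log\log m/\log m)^2$. This is optimal up to the double logarithm: we construct a stable learner for which no valid bound of any kind improves on $(\log m)^{-2}$. The root-$m$ rate fails even with training and test samples of equal length. If the noise distribution is unknown, no consistent correction exists.

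*Keywords:* machine learning, predictability, limits to learning, bias-variance decomposition, minimax lower bounds

## 1 Introduction

A poor out-of-sample (OOS) fit can mean that there is nothing to predict, or that the model has overfitted. Chen, Kelly, and Malamud (2025), henceforth CKM, show how to remove the effect of overfitting for linear estimators. Suppose that $y_{t+1}=f_t+\varepsilon_{t+1}$ with noise variance $\sigma^2$, and that a model trained on $T$ labels $y$ produces $m$ OOS forecasts $\mathcal Ky$. Overfitting contributes $\sigma^2\widehat{\mathcal L}$ to the mean squared error, where $\widehat{\mathcal L}=\operatorname{tr}(\mathcal K'\mathcal K)/m$ is the LLG. Up to sampling error, the population $R^2$ therefore satisfies

$$R_*^2\ \ge\ \frac{R^2_{OOS}+\widehat{\mathcal L}}{1+\widehat{\mathcal L}}.\tag{1}$$

When $\|\mathcal K\|$ is bounded, the slack in (1) is $O(\mathcal B+m^{-1/2})$, where $\mathcal B$ is the squared bias. A learner that is right on average thus reveals $R_*^2$ even if its forecasts are very noisy.

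Most machine learning methods are not linear in the labels. CKM reach neural networks through the large-width limit and through kernel approximations. Linearization is not safe in general, however. Take the lasso with an orthonormal design that repeats out of sample, so that each forecast soft-thresholds one label at $1/2$. On pure $\mathcal N(0,1)$ noise, the forecasts have variance $0.419$, while the Jacobian has $\widehat{\mathcal L}\to0.617$. Formula (1) then reports 12% predictability where there is none.

We ask for the smallest $r_m$ such that every well-behaved learner admits a valid lower bound on $R_*^2$ with slack $O(\mathcal B+r_m)$. Our answers are as follows.

| Learner | Noise | Attainable $r_m$ | Unavoidable $r_m$ |
|---|---|---|---|
| Linear (CKM) | i.i.d., four moments | $m^{-1/2}$ | |
| Lipschitz and stable, any $T$ | Gaussian | $(\log\log m/\log m)^2$ | $(\log m)^{-2}$ |
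| Lipschitz, $T=m$ | Gaussian | $(\log\log m/\log m)^2$ | $m^{-1/4}(\log m)^{-2}$ |
| Lipschitz, $T=m$ | i.i.d., unknown law | | a constant |

The second row is our main result. It shows that linearity is not needed for the logic of the LLG, and that giving it up changes the optimal rate from $m^{-1/2}$ to $(\log m)^{-2+o(1)}$. The lower bounds apply to every statistical procedure, including one that knows the learner completely.

The logarithmic lower bound uses a training sample that is quasi-polynomially longer than the test sample. For $T=m$, the two rates in the third row do not match, and we leave the optimal rate open.

## 2 Literature Review

Refitting a model on perturbed labels goes back to Breiman (1992) and Ye (1998). Tian (2020), Oliveira, Lei, and Tibshirani (2024), and Leiner et al. (2025) use added Gaussian noise to split one observation into two independent ones. Chattopadhyay, Liu, and Panigrahi (2026) study antithetic perturbations, and Wainwright (2025) bounds the error of a black-box predictor from above by refitting. The risk estimators in this literature target total error. The LLG requires a *lower* bound on the variance component alone, with $\sigma^2$ unknown.

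Standard resampling does not supply such a bound. El Karoui and Purdom (2018) and Clarté et al. (2024) show that bootstrap variance estimates are inconsistent in high dimensions, even for convex regression. Theorem 2 below gives a consistent estimator for every Lipschitz learner when $T=O(m)$ and the noise is Gaussian with known variance. We know of no earlier result of this generality.

Our upper bound combines three older ideas. Adding noise and extrapolating is the SIMEX principle of Cook and Stefanski (1994), although we extrapolate in the correlation between two refits and hold the noise level fixed. Hermite expansions of a Gaussian variance are classical; see Houdré and Kagan (1995). Recovering a bounded analytic function with Blaschke products is due to Osipenko (1976).

Our lower bounds use Le Cam's method of two priors (Tsybakov, 2009). Logarithmic rates are familiar from Gaussian deconvolution (Carroll and Hall, 1988; Matias, 2002). Here, however, the mean forecast is already smoothed by the noise, and the usual rapidly oscillating priors give only the polynomial bound of Theorem 4. The logarithmic bound needs a different construction.

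## 3 Limits to Learning Without Linearity

### 3.1 Environment

CKM assume that the noise is independent of the signals and of the conditional means. We condition on both and treat them as fixed. For $x\in\mathbb R^m$, write $\|x\|_m^2=\|x\|^2/m$.

**Assumption 1.** *The training labels are $y=f+\varepsilon\in\mathbb R^T$ and the OOS labels are $y^o=f^o+\varepsilon^o\in\mathbb R^m$. The vectors $f,f^o$ are arbitrary. The noise terms are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma^2\in[1/2,2]$ unknown.*

We call $(f,f^o,\sigma^2)$ an *economy*. As in Section 3.3 of CKM, the target is

$$R_*^2=1-\frac{\sigma^2}{\|f^o\|_m^2+\sigma^2}.$$

A possibly randomized statistic $\underline R$ is *valid at level $\alpha$* if $\limsup_{m\to\infty}\sup\operatorname{Prob}(\underline R>R_*^2)\le\alpha$, where the supremum runs over all economies. Its *slack* is $R_*^2-\underline R$.

### 3.2 Nonlinear Estimators

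A *learner* is a map $g:\mathbb R^T\to\mathbb R^m$ from training labels to OOS forecasts. It may depend on the signals in any way.

**Assumption 2.** *$\|g(y)-g(\tilde y)\|\le\Lambda\|y-\tilde y\|$ for all $y,\tilde y$.*

For a linear learner, this says $\|\mathcal K\|\le\Lambda$. It also covers least squares with a ridge penalty and any additional convex penalty, such as the elastic net.

Let $W\sim\mathcal N(0,I_T)$ be independent of the data. For $h\ge0$, define

$$\bar g_h=E[g(y+\sqrt hW)],\qquad \mathcal B_h=\|f^o-\bar g_h\|_m^2,\qquad \mathcal V_h=E\|g(y+\sqrt hW)-\bar g_h\|_m^2 .$$

The learner's squared bias is $\mathcal B=\mathcal B_0$. Its variance $\mathcal V=\mathcal V_0$ is the nonlinear counterpart of $\sigma^2\widehat{\mathcal L}$.

**Assumption 3 (Stability).** *$\|\bar g_h-\bar g_0\|_m\le\Lambda h$ for $1/m\le h\le1$.*

For linear learners the left side is zero. When $T=O(m)$, Assumption 3 follows from Assumption 2 after enlarging $\Lambda$. Indeed, comparing $f+\sigma Z$ with $f+\sqrt{\sigma^2+h}\,Z$ for a standard Gaussian $Z$ gives

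$$\max\Big\{\|\bar g_h-\bar g_0\|_m,\ \big|\sqrt{\mathcal V_h}-\sqrt{\mathcal V}\big|\Big\}\le\Lambda h\sqrt{T/m}.\tag{2}$$

To measure the variance, we refit the learner twice. Let $W,\tilde W$ be standard Gaussian vectors, independent of the data, with coordinatewise correlation $r$. Set

$$D(r)=\tfrac12\|g(y+\sqrt hW)-g(y+\sqrt h\tilde W)\|_m^2 .$$

**Proposition 1.** *Let Assumptions 1 and 2 hold and put $v=\sigma^2+h$. There are $a_j\ge0$ with $\sum_{j\ge1}a_j=\mathcal V_h\le\Lambda^2v$ such that*

$$E[D(r)]=\mathcal D\big(h(1-r)\big),\qquad \mathcal D(x)=\sum_{j\ge1}a_j\big(1-(1-x/v)^j\big).\tag{3}$$

*Moreover, $\mathcal D(v)=\mathcal V_h$, and for $0\le x\le v$,*

$$\mathcal D(v-x)\le\mathcal V_h,\qquad \mathcal D(v+x)\ge\mathcal V_h-\Lambda^2x^2/v.\tag{4}$$

Refitting reveals $\mathcal D$ only on $[0,2h]$, whereas the variance is its value at $\sigma^2+h$. But $\mathcal D$ is analytic on the disk $|x-v|<v$, with a bound that does not depend on the dimension. It can therefore be extrapolated.

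### 3.3 A Confidence Bound

Let $n=\lfloor(\log m)/14\rfloor$ and $h_m=54(\log n)/n$. Choose $h\in[h_m,1]$ and put $\eta=e^{-nh/27}$.

**Procedure 1.**

- For $i=1,\dots,n$, let $\tau_i=2+i/n$ and compute $D_i=D(1-1/\tau_i)$. Also compute $MSE_h=\|y^o-g(y+\sqrt hW)\|_m^2$.
- For a candidate noise variance $s\in[0,2]$, let $z_0=\frac{h}{4(s+h)}$, $z_i=\tau_i-3z_0$, and $\Pi(z)=\prod_{i=1}^n\frac{z_i-z}{z_i+z}$. Define
$$\widehat V(s)=\sum_{i=1}^nw_iD_i,\qquad w_i=-\frac{2z_0\,\Pi(z_0)}{(z_i^2-z_0^2)\,\Pi'(z_i)}.$$
- Report $\underline R=1-U/\|y^o\|_m^2$, where
$$U=\eta+\inf\Big(\{s\in[0,2]:s+\widehat V(s)>MSE_h+\eta\}\cup\{2\}\Big).$$

The last step rejects $s$ when noise and implied overfitting together exceed the observed error. For a linear learner, $\mathcal D(x)=x\widehat{\mathcal L}$. The population equation $s+\mathcal D(s+h)=E[MSE_h]$ then has the solution $\sigma^2+\mathcal B/(1+\widehat{\mathcal L})$, which is the population value of the CKM bound on $\sigma^2$.

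**Theorem 2 (LLG for Lipschitz Learners).** *Let Assumptions 1 and 2 hold. There are $C,m_0$, depending only on $\Lambda$, such that for $m\ge m_0$ and every $T$, with probability at least $1-1/m$,*

$$|\widehat V(\sigma^2)-\mathcal V_h|\le\eta,\qquad 0\le R_*^2-\underline R\le C(\mathcal B_h+\eta).$$

*If $h=h_m$ and Assumption 3 holds, then on the same event*

$$0\le R_*^2-\underline R\le C\Big(\mathcal B+\Big(\frac{\log\log m}{\log m}\Big)^2\Big).\tag{5}$$

*If $h=h_m$ and $T=O(m)$, then also $|\widehat V(\sigma^2)-\mathcal V|=O(\log\log m/\log m)$.*

Validity does not require stability. The constants are not optimized, and Procedure 1 is an asymptotic construction that is not intended for samples of realistic size.

## 4 Limits to the Correction

### 4.1 The Logarithmic Barrier

The slow rate in (5) cannot be repaired by a better procedure.

**Theorem 3 (Logarithmic Lower Bound).** *There are absolute constants $\Lambda,c,C>0$ and, for each large $m$, a sample size $T\le\exp(C\log^2m)$ and a learner satisfying Assumption 2, with the following property. For every $\underline R$ valid at level $\alpha$, there are economies satisfying Assumptions 1 and 3, with $\mathcal B\le(\log m)^{-3}$, in which*

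$$\liminf_{m\to\infty}\operatorname{Prob}\Big(R_*^2-\underline R\ge\frac{c}{(\log m)^2}\Big)\ge1-\alpha .$$

Our learner reacts only to labels in a narrow window around zero. The density of the conditional means grows almost like $e^{x^2/2}$, which nearly cancels the Gaussian tail. A label in the window may then have come from any mean within a distance of order $\sqrt{\log m}$.

A slow oscillation in the density of the means averages out over this range and is statistically invisible. The mean forecast, however, depends mainly on means of order one, where the oscillation has full strength. We use it to move a constant fraction of the explained variance into the noise while leaving the law of the data almost unchanged.

In these economies, $R_*^2$ is itself of order $(\log m)^{-2}$. CKM base their Hansen-Jagannathan bound on the squared Sharpe ratio $R_*^2/(1-R_*^2)$. Every valid lower bound on that ratio therefore misses a constant fraction of it, although the learner's squared bias is negligible relative to $R_*^2$.

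### 4.2 Samples of Equal Length

The root-$m$ rate also fails when $T=m$. It returns for learners that remain unbiased after enough noise is added to their labels, and the threshold is the variance of the true noise.

**Theorem 4 (Threshold for the Root-$m$ Rate).** *Fix $h\ge0$.*

*(i) Let $h<1$ and $T=m$. There is a 1-Lipschitz learner with the following property. For every $\underline R$ valid at level $\alpha$, there are economies with $\sigma^2=1$ and $\mathcal B_h=0$ in which the slack is at least $m^{-(1+h)/4}(\log m)^{-2}$ with probability at least $1-\alpha-o(1)$.*

*(ii) Let $h>1$. Every learner satisfying Assumption 2 admits a bound, valid at level zero, whose slack is $O(\mathcal B_h+m^{-1/2}\log^2m)$ with probability tending to one whenever $\sigma^2\le1$.*

The case $h=0$ gives the third row of the table. Part (ii) is an application of the Gaussian splitting cited in Section 2, included to show that the threshold in (i) is exact.

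### 4.3 Unknown Noise Distributions

For linear learners, (1) holds for any i.i.d. noise with four moments. This robustness is lost without linearity.

**Proposition 5.** *Let $T=m$ and $g_t(y)=16\cos(\pi y_t/2)$. Suppose that $\underline R$ is valid at level $\alpha$ under every fixed, bounded, symmetric i.i.d. noise law. Then there are economies with such noise, with $\mathcal B=0$ and $R_*^2\to64/65$, in which $\underline R\le32/65$ with probability at least $1-\alpha-o(1)$.*

## 5 Conclusion

Under Gaussian noise, the overfitting of any stable Lipschitz learner can be measured from one training sample and removed from its OOS error. The best accuracy that can be guaranteed is $(\log m)^{-2+o(1)}$. The root-$m$ rate of the LLG and its freedom from distributional assumptions thus do not extend to general learners. A fast correction for a particular nonlinear architecture must use structure beyond Lipschitz continuity and stability.

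## A Preliminaries

Throughout, $m$ is large and $e_m=m^{-1/2}\log m$. We write $\varphi_v$ for the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and TV for total variation distance.

We use two standard facts about a function $F$ of a standard Gaussian vector. First, $\operatorname{Var}F\le E\|\nabla F\|^2$, and an $\ell$-Lipschitz $F$ satisfies $\operatorname{Prob}(|F-EF|>\ell t)\le2e^{-t^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). For $F\ge0$, these combine to give

$$\operatorname{Prob}\big(|F-(EF^2)^{1/2}|>\ell(1+t)\big)\le2e^{-t^2/2}.\tag{A.1}$$

Second, let $F=\sum_jF_j$ be the Hermite decomposition by degree. If $Z,\tilde Z$ have coordinatewise correlation $\rho$, then $E[F(Z)F(\tilde Z)]=\sum_j\rho^jE[F_j^2]$ (Janson, 1997, Chapter 4).

Apply (A.1) to $\|y^o\|_m$ with $t=\log m$. In every economy, with probability at least $1-m^{-2}$,

$$R_*^2=1-\frac{\sigma^2+O(e_m)}{\|y^o\|_m^2},\qquad \|y^o\|_m^2\ge\tfrac13.\tag{A.2}$$

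**Lemma A.1.** *Let $\mathbb P$ and $\mathbb Q$ draw $(f,f^o)$ from two priors and add independent Gaussian noise with variances $\sigma^2$ and $\sigma^2+\delta$, both in $[1/2,2]$. Suppose that $\delta/e_m\to\infty$, that the two laws of $(y,y^o)$ have TV distance $o(1)$, and that $\mathbb P(\|y^o\|_m^2\le3)\to1$. Let $\mathcal G$ be a set of economies with $\mathbb P(\mathcal G)\to1$. Then every $\underline R$ valid at level $\alpha$ has slack at least $\delta/4$, with probability at least $1-\alpha-o(1)$, in some economy of $\mathcal G$.*

**Proof.** By validity and (A.2), the event
$$\underline R\le1-(\sigma^2+\delta-Ce_m)/\|y^o\|_m^2$$
has $\mathbb Q$-probability at least $1-\alpha-o(1)$. The event is observable, so the same holds under $\mathbb P$. By (A.2) under $\mathbb P$, the slack is then at least $(\delta-2Ce_m)/3\ge\delta/4$ with probability at least $1-\alpha-o(1)$. Now average over $\mathcal G$. ∎

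**Lemma A.2.** *Let $\xi_i$ be independent and centered, with $|\xi_i|\le\kappa$ and total variance $\Sigma$. Let $\varepsilon\sim\mathcal N(0,v)$ be independent of them, with $v\ge1/2$. Then the law of $\sum_i\xi_i+\varepsilon$ is within TV distance $C\kappa\Sigma$ of $\mathcal N(0,\Sigma+v)$.*

**Proof.** For any Borel set $A$, the third derivative of $x\mapsto\operatorname{Prob}(x+\varepsilon\in A)$ is bounded by $\|\varphi_v'''\|_1\le C$. Following Lindeberg, replace the $\xi_i$ one at a time by Gaussians with the same variances. By Taylor's formula, step $i$ costs at most $CE|\xi_i|^3\le C\kappa E\xi_i^2$. ∎

We also use that two univariate Gaussian laws with variances at least $1/2$ have TV distance at most $C$ times the sum of the absolute differences of their means and variances.

## B Proof of Proposition 1 and Theorem 2

**Proof of Proposition 1.** The two perturbed label vectors equal $f+\sqrt vZ$ and $f+\sqrt v\tilde Z$, where $Z,\tilde Z$ have correlation $(\sigma^2+hr)/v=1-h(1-r)/v$. Let $a_j$ be the expected squared $\|\cdot\|_m$-norm of the degree-$j$ Hermite component of $g(f+\sqrt vZ)$. The Hermite identity gives (3) and $\sum_{j\ge1}a_j=\mathcal V_h$. Each coordinate of $g$ is $\Lambda$-Lipschitz, so $\mathcal V_h\le\Lambda^2v$. Finally, $\mathcal D(v\pm x)=\mathcal V_h-\sum_ja_j(\mp x/v)^j$, which gives (4). ∎

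**Proof of Theorem 2.** All error terms are uniform in the economy, $T$, and $h$, given $\Lambda$. Note that $\eta\ge m^{-1/378}$.

*Step 1: Concentration.* The variables $\sqrt{D_i}$ and $\sqrt{MSE_h}$ are $Cm^{-1/2}$-Lipschitz functions of standard Gaussians, and $E[MSE_h]=\sigma^2+\mathcal V_h+\mathcal B_h$. By (A.1), with probability at least $1-1/m$, we have (A.2), $\max_i|D_i-\mathcal D(h/\tau_i)|\le Ce_m$, and

$$\sigma^2+\mathcal V_h-Ce_m\le MSE_h\le\sigma^2+\mathcal V_h+2\mathcal B_h+Ce_m.\tag{B.1}$$

We work on this event.

*Step 2: Extrapolation.* Fix $s\le\min\{2,\frac32\sigma^2\}$ and let $F(z)=\mathcal D(h/(z+3z_0))$. If $\operatorname{Re}z\ge0$, then $x=h/(z+3z_0)$ satisfies
$$\operatorname{Re}\frac1x\ge\frac{3}{4(s+h)}>\frac1{2v},$$
so $|1-x/v|<1$. Hence $F$ is analytic on the closed right half-plane and bounded there by $2\mathcal V_h$. Also $F(z_0)=\mathcal D(s+h)$ and $F(z_i)=\mathcal D(h/\tau_i)$.

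Integrate
$$F(z)\,\frac{\Pi(z_0)}{\Pi(z)}\,\frac{2z_0}{z^2-z_0^2}$$
around the right half-plane. The integrand is $O(|z|^{-2})$ at infinity, and $|\Pi|=1$ on the imaginary axis. The residue theorem gives

$$\Big|F(z_0)-\sum_iw_iF(z_i)\Big|\le2\mathcal V_h\Pi(z_0)\cdot\frac1{2\pi}\int_{\mathbb R}\frac{2z_0\,dt}{t^2+z_0^2}=2\mathcal V_h\Pi(z_0).$$

We have $h/12\le z_0\le1/4$ and $5/4\le z_i\le3$. Since $\frac{1-t}{1+t}\le e^{-2t}$ for $t\ge0$, it follows that $\Pi(z_0)\le e^{-nh/18}\le\eta/n$.

Next, $|z_i-z_j|=|i-j|/n$ and $z_i+z_j\le6$, so
$$\frac1{|\Pi'(z_i)|}\le\frac{2z_i(6n)^{n-1}}{(i-1)!\,(n-i)!}.$$
As $4z_0z_i/(z_i^2-z_0^2)\le1$, we obtain
$$\sum_i|w_i|\le\frac{(12n)^{n-1}}{(n-1)!}\le(12e)^n\le m^{1/4}.$$
Therefore, simultaneously for all such $s$,

$$|\widehat V(s)-\mathcal D(s+h)|\le C\eta/n+Cm^{1/4}e_m=o(\eta).\tag{B.2}$$

Taking $s=\sigma^2$ proves the first claim.

*Step 3: Validity.* For $s\le\sigma^2$, (4), (B.1), and (B.2) give
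$$s+\widehat V(s)\le\sigma^2+\mathcal V_h+o(\eta)\le MSE_h+\eta.$$
Hence $U\ge\sigma^2+\eta$, and (A.2) yields $\underline R\le R_*^2$.

*Step 4: Slack.* Let $x=4\mathcal B_h+4\eta$ and $s=\sigma^2+x$. We claim that $U-\sigma^2\le Cx$. Since $U\le2+\eta$, this is immediate if $s>2$ or $x>\min\{1/4,1/(4\Lambda^2)\}$. Otherwise, (4), (B.1), and (B.2) give
$$s+\widehat V(s)\ge\sigma^2+\mathcal V_h+x/2-o(\eta)>MSE_h+\eta,$$
so $U\le s+\eta$. By (A.2), the slack is at most $C(\mathcal B_h+\eta)$.

If $h=h_m$, then $\eta=n^{-2}$, and Assumption 3 gives $\mathcal B_h\le2\mathcal B+2\Lambda^2h_m^2$. This proves (5). The last claim follows from (2). ∎

## C Proof of Theorem 3

All constants in this section are absolute. Let $k=40\log m$.

### C.1 Two Densities

Define

$$\mu(x)=e^{x^2/2-x^2/(2k)}\,\mathbf 1_{|x|\le8k},\qquad \Delta(x)=\tfrac14e^{x^2/2-2x^2/k}\cos(x)\,\mathbf 1_{|x|\le L},\qquad \nu=\mu+\Delta .$$

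We choose $L\in[k,k+2\pi]$ so that $\int\Delta=0$. This is possible because the factor multiplying the cosine increases in $|x|$, so that $\int\Delta$ alternates in sign as $L$ runs through the positive zeros of the cosine.

Then $|\Delta|\le\mu/4$, and $\mu,\nu$ have the same mass $M\le16ke^{32k^2}$. Put $p=\mu*\varphi$, $q=\nu*\varphi$, and $H=1/(2k)$.

**Lemma C.1.** *We have*
$$\chi:=\int\frac{(p-q)^2}{p}\le m^{-8},\qquad \int_{|y|<k^{-1/2}}(\mu*\varphi_{1+H})(y)\,dy\le8 .$$

**Proof.** Since $\varphi(y-x)e^{x^2/2}=\varphi(y)e^{xy}$,
$$q(y)-p(y)=\tfrac14\varphi(y)\int_{-L}^Le^{xy-2x^2/k}\cos x\,dx .$$
Over the whole line, the integral equals $\sqrt{\pi k/2}\,\operatorname{Re}e^{k(y+i)^2/8}$. The part with $|x|>L$ is at most
$$e^{-k/2}\int e^{xy-3x^2/(2k)}dx\le C\sqrt k\,e^{-k/2+ky^2/6}$$
in absolute value. Together with the trivial bound $e^{xy}\le e^{L|y|}$, this gives
$$|q(y)-p(y)|\le C\sqrt k\,\varphi(y)\min\{e^{-k/8+ky^2/6},\ e^{L|y|}\}.$$

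For $|y|\le8$,
$$p(y)=\varphi(y)\sqrt{2\pi k}\,e^{ky^2/2}\operatorname{Prob}\big(|\mathcal N(ky,k)|\le8k\big),$$
and the probability is at least $1/3$. For $|y|>8$, restricting to $x$ of the same sign as $y$ with $7k\le|x|\le8k$ gives
$$p(y)\ge k\varphi(y)e^{7k|y|-32k}\ge k\varphi(y)e^{3k|y|}.$$
As $L\le5k/4$, in both ranges $(p-q)^2/p\le C\sqrt k\,e^{-k/4}\varphi(y)$. Thus $\chi\le e^{-k/5}=m^{-8}$.

For the second claim, let $\lambda=(1+H)^{-1}-1+1/k\ge1/(2k)$. A Gaussian integral gives $(\mu*\varphi_{1+H})(y)\le\lambda^{-1/2}e^{y^2/(2\lambda)}$. On the window this is at most $e\sqrt{2k}$, and $2\sqrt2\,e<8$. ∎

Let $\psi(y)=(k^{-1/2}-|y|)_+$, so that $\int\psi=1/k$. Put $u_v=\psi*\varphi_v$ and $u=u_1$. Then $ku\to\varphi$ pointwise, and

$$|u_v^{(j)}(x)|\le Ck^{-1}e^{-x^2/3}\qquad(0\le j\le4,\ \ 0.9\le v\le1.1).\tag{C.1}$$

Define $\tilde u=u\mu/\nu$ on $[-8k,8k]$, and let

$$\delta=\int u^2\mu-\int\tilde u^2\nu=\int u^2\mu\,\frac{\Delta}{\mu+\Delta}.\tag{C.2}$$

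By (C.1) and dominated convergence, with $Z\sim\mathcal N(0,1)$,
$$\sqrt{2\pi}\,k^2\delta\ \to\ E\Big[\frac{\cos Z}{4+\cos Z}\Big]\ \ge\ \frac{e^{-1/2}}4-\frac1{12}\ >\ 0 .$$
Hence $\delta\asymp k^{-2}$. Also $0\le u,\tilde u\le C/k\le1$ and $\int\tilde u^2\nu\le\int u^2\mu\le Ck^{-2}\le1$.

### C.2 Two Indistinguishable Economies

Choose an even $d$ such that $N=d/M\in[m^4,2m^4]$. The training sample consists of $m$ groups $y^{(1)},\dots,y^{(m)}$ of $d$ labels each, and an auxiliary group $y^{(0)}$ of $d_0=m^8$ labels. Thus $T\le\exp(C\log^2m)$. All draws below are independent, and the $\zeta$'s are standard Gaussian.

- Under $\mathbb P$, the noise variance is $1-\delta$. For $b\ge1$, draw $x_{bi}\sim\mu/M$, and set
$$f_{bi}=x_{bi}+\sqrt\delta\,\zeta_{bi},\qquad f^o_b=N^{-1/2}\sum_{i=1}^d(-1)^iu(x_{bi}),\qquad f_{0i}=\sqrt\delta\,\zeta_{0i}.$$
- Under $\mathbb Q$, the noise variance is $1$. For $b\ge1$, draw $x_{bi}\sim\nu/M$, and set
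$$f_{bi}=x_{bi},\qquad f^o_b=N^{-1/2}\sum_{i=1}^d(-1)^i\tilde u(x_{bi}),\qquad f_{0i}=0.$$

**Lemma C.2.** *The laws of $(y,y^o)$ under $\mathbb P$ and $\mathbb Q$ have TV distance $O(1/m)$.*

**Proof.** The auxiliary group is $\mathcal N(0,I)$ under both laws. It therefore suffices to bound the distance for one pair $(y^{(b)},y^o_b)$ by $Cm^{-2}$. We drop the index $b$.

The labels $y_i$ are i.i.d. with density $p/M$ or $q/M$. The Kullback-Leibler divergence of the second product law from the first is at most $d\chi/M=N\chi\le2m^{-4}$. By Pinsker's inequality, their TV distance is at most $m^{-2}$.

It remains to compare the conditional laws of $y^o$. Let $a=(u\mu)*\varphi=(\tilde u\nu)*\varphi$. The conditional means of $y^o$ given the training labels are
$$A_P=N^{-1/2}\sum_i(-1)^i\frac ap(y_i),\qquad A_Q=N^{-1/2}\sum_i(-1)^i\frac aq(y_i).$$
Given the labels, the $x_i$ remain independent. Under $\mathbb P$, the conditional variance $\Sigma_P$ of $f^o$ is a sum of independent terms in $[0,1/N]$. Its mean is
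$$\bar\Sigma_P=\int u^2\mu-\int a^2/p\le1,$$
so its variance is at most $1/N$. By Lemma A.2 with $\kappa=N^{-1/2}$, the conditional law of $y^o$ is within expected TV distance $CN^{-1/2}\le Cm^{-2}$ of $\mathcal N(A_P,\bar\Sigma_P+1-\delta)$.

In the same way, under $\mathbb Q$ it is within expected distance $Cm^{-2}$ of $\mathcal N(A_Q,\bar\Sigma_Q+1)$, where $\bar\Sigma_Q=\int\tilde u^2\nu-\int a^2/q$.

We have $0\le a/q\le1$ and $\int a^2/p\le1$. By (C.2) and Cauchy-Schwarz, the two Gaussian variances differ by
$$\Big|\int\frac aq\cdot\frac{a(p-q)}p\Big|\le\sqrt\chi .$$
Because the signs sum to zero, $A_P-A_Q$ has mean zero under $\mathbb P$, and
$$E_{\mathbb P}(A_P-A_Q)^2\le\int\Big(\frac aq\Big)^2\frac{(p-q)^2}p\le\chi .$$
The two Gaussian laws are thus within expected distance $C\sqrt\chi\le Cm^{-4}$. The triangle inequality completes the proof. ∎

### C.3 The Learner

For $y\in\mathbb R^d$, let $G(y)=N^{-1/2}\sum_i(-1)^i\psi(y_i)$. Call a coordinate *active* if $|y_i|<k^{-1/2}$. On the set of vectors with at most $20N$ active coordinates, $|G|\le20\sqrt N$, and $G$ is $\sqrt{40}$-Lipschitz by Cauchy-Schwarz.

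A real Lipschitz function extends from any subset with the same constant (McShane, 1934). Extending $G$ from this set and truncating gives a function $\tilde G$ on $\mathbb R^d$ that obeys both bounds. With $\Gamma(t)=(1-5k|t-1|)_+$, define

$$g_b(y)=\Gamma\big(\|y^{(0)}\|/\sqrt{d_0}\big)\,\tilde G(y^{(b)}),\qquad b=1,\dots,m.$$

The Lipschitz constant of $g$ is at most $\sqrt{40}+100k\sqrt{Nm/d_0}\le7$.

**Lemma C.3.** *With $\mathbb P$-probability tending to one, the economy satisfies $\|f^o\|_m\le C/k$, $\mathcal B\le(\log m)^{-3}$, and Assumption 3 with an absolute constant.*

**Proof.** For $0\le h\le H$, define $F_h\in\mathbb R^m$ by
$$F_{h,b}=E\big[G(y^{(b)}+\sqrt hW^{(b)})\mid f\big]=N^{-1/2}\sum_i(-1)^iu_{1-\delta+h}(f_{bi}).$$
We show that each of four statements holds with probability tending to one.

*(a) For all $h\le1$, the conditional mean of the factor $\Gamma$ at added noise $h$ is $\Gamma(\sqrt{1+h})+O(km^{-3})$.*

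With probability tending to one, $d_0^{-1}\sum_if_{0i}^2$ is within $m^{-3}$ of $\delta$. Given such an $f$, the variable $\|y^{(0)}+\sqrt hW^{(0)}\|^2/d_0$ has mean $1+h+O(m^{-3})$ and variance $O(m^{-8})$. The claim follows because $\Gamma$ is $5k$-Lipschitz.

*(b) For all $b$ and $h\le H$, replacing $G$ by $\tilde G$ changes $F_{h,b}$ by $O(1/m)$.*

Let $\Xi_b$ be the expected number of active coordinates in group $b$ at $h=H$, given $f$. It is a sum of independent $[0,1]$ variables, with mean at most $8N$ by Lemma C.1. By Chebyshev's inequality, $\max_b\Xi_b\le10N$ with probability at least $1-2m/N$.

Since $\varphi_{1-\delta+h}\le\frac32\varphi_{1-\delta+H}$, the expected count is then at most $15N$ for every $h\le H$. By Chernoff's bound, the count exceeds $20N$ with conditional probability at most $e^{-cN}$. Both $G$ and $\tilde G$ have conditional second moment $O(N)$, so their means differ by at most $C\sqrt Ne^{-cN/2}$.

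*(c) $\sup_{h\le H}\|\partial_hF_h\|_m\le1$.*

We have $\partial_vu_v=u_v''/2$ and

$$\int\mu(x)\,E\big[e^{-2(x+\sqrt\delta\zeta)^2/3}\big]dx\le\int e^{x^2/2-0.6x^2}dx\le C.\tag{C.3}$$

The signs sum to zero, so (C.1) and (C.3) give $E\|\partial_h^jF_h\|_m^2\le Ck^{-2}$ for $j=1,2$. The supremum is at most $\|\partial_hF_0\|_m+\int_0^H\|\partial_h^2F_h\|_m\,dh$, which has expectation $O(1/k)$. Apply Markov's inequality.

*(d) $\|F_0-f^o\|_m^2\le k^{-3}$ and $\|f^o\|_m\le C/k$.*

Note that $E[u_{1-\delta}(x+\sqrt\delta\zeta)]=u(x)$. The Poincaré inequality in $\zeta$, with (C.1) and (C.3), gives $E\|F_0-f^o\|_m^2\le C\delta k^{-2}=O(k^{-4})$. The first claim follows from Markov's inequality. The $f_b^o$ are i.i.d., with second moment $O(k^{-2})$ and fourth moment $O(k^{-4})$. The second claim follows from Chebyshev's inequality.

Now suppose that (a)–(d) hold, so that $\|F_0\|_m\le C/k$. For $h\le H$, independence across groups gives
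$$\|\bar g_h-\Gamma(\sqrt{1+h})F_h\|_m\le C/m.$$
Taking $h=0$ yields $\mathcal B\le2k^{-3}+Cm^{-2}\le(\log m)^{-3}$. For $1/m\le h\le H$,
$$\|\bar g_h-\bar g_0\|_m\le\|F_h-F_0\|_m+\tfrac52kh\|F_0\|_m+C/m\le Ch .$$
For $H<h\le1$, we have $\Gamma(\sqrt{1+h})=0$, so $\|\bar g_h\|_m\le Ckm^{-3}\sqrt N\le Ck/m$. Hence $\|\bar g_h-\bar g_0\|_m\le C/k\le2Ch$. ∎

By Lemmas C.2 and C.3, Lemma A.1 applies with $\delta\asymp(\log m)^{-2}$. This proves Theorem 3. ∎

## D Proof of Theorem 4

**Part (i).** Let $\omega^2=\frac14\log(m\log m)$ and $g_t(y)=\omega^{-1}\cos(\omega y_t)$. The mean forecast at added noise $h$ is $\beta\cos(\omega f_t)$, where $\beta=\omega^{-1}e^{-(1+h)\omega^2/2}$.

Let $\delta>0$ solve $\delta+\frac14\beta^2e^{\delta\omega^2}=\frac12\beta^2$, and put $\tilde\beta=\frac12\beta e^{\delta\omega^2/2}$. Since $\beta\omega\to0$,
$$\delta\sim\beta^2/4\ge c\,m^{-(1+h)/4}(\log m)^{-3/2}.$$

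Independently across $t$, set $f_t=(\theta_t+2\pi J_t)/\omega$, with $J_t$ uniform on $\{1,\dots,m^2\}$ and independent of $\theta_t$.

- Under $\mathbb P$, $\theta_t$ is uniform on $[0,2\pi)$, $f_t^o=\beta\cos\theta_t$, and $\sigma^2=1$. Thus $\mathcal B_h=0$.
- Under $\mathbb Q$, $\theta_t$ is uniform on $\{0,\pi\}$, $f_t^o=\tilde\beta\cos\theta_t$, and $\sigma^2=1+\delta$.

Write $\omega y_t=\Theta_t+2\pi(J_t+I_t)$, with $\Theta_t\in[0,2\pi)$ and $I_t$ an integer. Here $J_t$ is independent of $(\Theta_t,I_t,y_t^o)$, and $E|I_t|\le C\omega$. Replacing $J_t+I_t$ by $J_t$ costs at most $C\omega/m^2$ in TV for each $t$. It therefore suffices to show that the two laws of one pair $(\Theta,y^o)$ have squared Hellinger distance $o(1/m)$.

Write $y^o=X+\mathcal N(0,1)$, where $X=\beta\cos\theta$ under $\mathbb P$ and $X=\tilde\beta\cos\theta+\sqrt\delta\zeta$ under $\mathbb Q$. Take densities with respect to $\text{Uniform}\otimes\mathcal N(0,1)$, and expand them in the orthonormal basis $e^{il\Theta}\mathrm{He}_j(y^o)/\sqrt{j!}$, where $\mathrm{He}_j$ are the Hermite polynomials. The coefficients are
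$$e^{-\sigma^2l^2\omega^2/2}\,E[X^je^{-il\theta}]/\sqrt{j!}.$$

By symmetry, they vanish unless $j+l$ is even. By the choice of $\delta$ and $\tilde\beta$, they agree under the two laws for $(j,l)=(0,0),(1,\pm1),(2,0)$. Every remaining pair has $j+l^2\ge4$. Moreover,
$$E[X^{2j}]/j!\le(C\beta^2)^j\le(Ce^{-\omega^2})^j.$$
By Parseval's identity, the squared $L^2$ distance between the densities is at most $Ce^{-4\omega^2}=C/(m\log m)$.

The $\mathbb P$-density is at least $e^{-2}$ on $\{|y^o|\le1/\beta\}$. The complement has probability at most $Ce^{-c/\beta^2}=o(1/m)$ under both laws. So the squared Hellinger distance is $o(1/m)$. Since $h<1$ gives $\delta/e_m\to\infty$, Lemma A.1 completes the proof.

**Part (ii).** Modify Procedure 1 as follows. Restrict $s$ to multiples of $1/m$ in $[0,\min\{h,2\}]$, take $\widehat V(s)=D(-s/h)$, and set $\eta=m^{-1/2}\log^2m$.

By (3), $E[\widehat V(s)]=\mathcal D(s+h)$. Hence (A.1) and a union bound give an error $O(e_m)=o(\eta)$ on the whole grid, in place of (B.2). Step 3 of Appendix B is unchanged. In Step 4, round $s$ up to the grid. If this $s$ exceeds $\min\{h,2\}$, then $\sigma^2\le1$ implies that $x$ is bounded below by a positive constant, and the claim is immediate. Otherwise the argument applies as before. ∎

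## E Proof of Proposition 5

Let $\xi$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $\varsigma$ be an independent fair sign. Independently across $t$, set $f_t=\theta_t+4J_t$, with $J_t$ as in Appendix D.

- Under $\mathbb P$, $\theta_t$ is uniform on $\{0,1,2,3\}$, $f_t^o=8\cos(\pi\theta_t/2)$, and the noise has the law of $\xi$. Since $Ee^{i\pi\xi/2}=\frac12$, we have $\mathcal B=0$. Also $R_*^2\to32/(32+\frac12)=64/65$ in probability.
- Under $\mathbb Q$, $\theta_t$ is uniform on $\{0,2\}$, $f_t^o=4\cos(\pi\theta_t/2)$, and the noise has the law of $\xi+4\varsigma$. Here $R_*^2=16/(16+\frac{33}2)=32/65$.

Under both laws, $y_t$ is uniform modulo 4, and $y_t^o=X_t+\xi_t^o$ with an independent copy $\xi_t^o$ of $\xi$. The conditional law of $X_t$ is also the same under both:

- given residue 0, it is uniform on $\{0,8\}$;
- given residue 2, it is uniform on $\{0,-8\}$;
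- given an odd residue, it is the law of $8\xi$.

The shift argument for $J_t$ in Appendix D shows that the two laws of the data have TV distance $O(1/m)$. Validity under $\mathbb Q$ gives $\underline R\le32/65$ with probability at least $1-\alpha-o(1)$, and the same then holds under $\mathbb P$. Averaging over the $\mathbb P$-economies with $|R_*^2-64/65|\le m^{-1/4}$, whose probability tends to one, completes the proof. ∎
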